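# Minimax-Optimal Regret for Heterogeneous Federated Bandits with Few Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A single learner needs no randomness to be minimax optimal in a stochastic bandit. We show that heterogeneous federated learners do need it, and we determine how much. Consider $N$ agents on any connected graph of diameter $D$, with $K$ arms and $T\ge\max\{N,K\}$ rounds. If the random seed of the whole network takes $S$ values, the minimax regret is

$$\Theta\Big(D+\sqrt{KT/N}+\min\{K,\sqrt{KT/S}\}\Big).$$

Thus too few seeds limit the speedup just as too few agents do, until it becomes cheaper for every agent to try every arm. The formula gives the number of random bits needed for a target regret up to an additive constant. On a complete graph with $N=K=T=n$, the optimal regret with $r\le\log_2 n$ bits is $\Theta(n2^{-r/2})$. We also prove a logarithmic gap-dependent bound with the same seed term, and show that this term is necessary even for constant gaps. The hard instances are noiseless, and a little reward noise removes the extra cost.

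## 1 Introduction

Federated bandit agents draw rewards from their own distributions but are judged by the average reward of an arm over the whole population. Pooling observations can bring each agent's regret far below the number of arms. A typical agent then never tries a typical bad arm, so the population must reject that arm on the evidence of a sample of its members.

When agents differ, such a sample can be unrepresentative. Choosing it at random protects against this. Randomization therefore has a role that it lacks in the classical stochastic bandit, where the deterministic policy MOSS is minimax optimal (Audibert & Bubeck, 2009).

Shi & Shen (2021) and Zhu et al. (2021) gave early algorithms for the federated problem. Zhang et al. (2025), Hu et al. (2026), and Qiu et al. (2026) improved the guarantees on graphs. Anonymous (2027) established the minimax rate $\Theta(D+\sqrt{KT/N})$ with Adaptive Federated Elimination (AFE), in which every agent draws a new random arm in every sampling round. We ask how much of this randomness is needed, and what regret is possible with less. To our knowledge, neither question has been studied.

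**The minimax regret for every number of seeds.** Restricting the network to $S$ seeds adds $\Theta(\min\{K,\sqrt{KT/S}\})$ to the minimax rate on every connected graph. In particular, the deterministic minimax regret is $\Theta(D+K+\sqrt{KT/N})$. Suppose the statistical term $\sqrt{KT/N}$ dominates $D$. Then the unrestricted rate takes $\log_2N+O(1)$ bits in total when $T\ll KN$, and no bits when $T\gtrsim KN$.

**Learning from unreliable samples.** With few seeds, sampling errors have heavy tails and are correlated across stages. Analyses based on fresh samples and exponential concentration no longer apply. Our algorithm, Survey-and-Audit Elimination (SAE), uses its seed only to order the agents and the arms. Small groups survey each arm, and the whole population checks the most promising results before they are used to reject other arms.

**Easier instances.** A second tuning of SAE has logarithmic gap-dependent regret plus the same seed term. Large gaps do not remove this term, but noise does. With mildly noisy rewards, a deterministic protocol attains the unrestricted minimax rate.

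Appendix B covers further related work and the origins of our tools.

## 2 Problem Setup

We use the model of Anonymous (2027), including its standing assumption $2\le N,K\le T$. In round $t$, agent $v\in[N]$ pulls an arm $A_v(t)\in[K]$. A pull of arm $i$ by agent $v$ returns an independent sample from an unknown distribution on $[0,1]$ with mean $\mu_{iv}$. Write

$$\mu_i=\frac1N\sum_v\mu_{iv},\qquad b=\arg\max_i\mu_i,\qquad \Delta_i=\mu_b-\mu_i,$$

where $b$ is assumed unique. The regret of a protocol $\pi$ on an instance $\nu$ is

$$\mathcal R^\pi_\nu(T)=\max_v\ \mathbb E\sum_{t=1}^T\Delta_{A_v(t)}.$$

The agents occupy the vertices of a connected graph $G$ of diameter $D<N$. They know $N,K,T,D$ and their own labels. Messages have arbitrary size and travel one edge per round. *Flooding* for $D$ rounds therefore delivers any local data to everyone.

An *$S$-seed protocol* draws $s\in[S]$ from a fixed distribution, reveals it to all agents, and is otherwise deterministic. Its decisions may depend on the observed rewards in any way. We study

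$$\mathfrak R_S(G,K,T)=\inf_{S\text{-seed }\pi}\ \sup_\nu\ \mathcal R^\pi_\nu(T).$$

We also consider *coin protocols*, whose agents toss finitely many private fair coins at times of their choice. We count the tosses of all agents together.

The letters $c,C$ denote positive absolute constants, $\log$ is the natural logarithm, and $x_+=\max\{x,0\}$.

## 3 Survey-and-Audit Elimination

### 3.1 Estimating global means from a short seed

Let $\sigma$ be a permutation of $[n]$, and let $\alpha\in\{1/2,1/4,\dots\}$ satisfy $\alpha n\ge1$. The *$\alpha$-cells* of $\sigma$ are

$$\{x: k\alpha n<\sigma(x)\le(k+1)\alpha n\},\qquad k=0,\dots,1/\alpha-1.$$

Each has $\lfloor\alpha n\rfloor$ or $\lceil\alpha n\rceil$ elements, and hence at least $\alpha n/2$. The indices $2k$ and $2k+1$ are *siblings*. For $f\in[0,1]^n$, let $\bar f$ be its average and $\bar f_\Gamma$ its average on a cell $\Gamma$.

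**Lemma 3.1 (Permutation table).** *For all $n\ge2$, $S\ge1$, and $\ell\ge0$, there are permutations $\sigma_1,\dots,\sigma_S$ of $[n]$ with the following property. For every $f\in[0,1]^n$, there are numbers $\Phi_s(f)\ge0$ such that*

$$\frac1S\sum_s\Phi_s(f)\le\frac2S+\frac{2e^{-\ell}}n,\qquad 
\alpha(\bar f_\Gamma-\bar f)^2\le\frac{3\log(1/\alpha)+\ell}{n}+\Phi_s(f)$$

*for every $s$, every $\alpha$, and every $\alpha$-cell $\Gamma$ of $\sigma_s$.*

Appendix A.1 gives the proof. The single error $\Phi_s(f)$ covers all cell sizes, which lets us reuse the seed without losing a logarithm.

SAE fixes one table for the agents, with $n=N$ and $\ell$ given below. It fixes another for the arms, with $n=K$ and $\ell=0$. A uniform seed $s$ selects row $s$ of both.

### 3.2 Surveys, audits, and elimination

Let $\lceil x\rceil_2$ be the smallest number $2^k\ge x$ with $k\in\mathbb Z$, and put $\theta_S=\min\{1,\sqrt{T/(KS)}\}$. SAE has two tunings. The absolute constant $C_0\ge16$ is fixed in Appendix A.3.

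| Tuning | $\theta$ | $\lambda$ | Last stage $J$ | $\ell$ |
|---|---|---|---|---|
| Minimax | $\lceil\theta_S+2\sqrt{T/(KN)}\rceil_2$ | $0$ | $\lfloor\log_2(N\theta)\rfloor$ | $0$ |
| Gap | $\lceil\theta_S+1/K\rceil_2$ | $\lceil C_0(\log T)/N\rceil_2$ | $\lceil\log_2T\rceil$ | $2\log T$ |

Stage $j$ uses

$$\varepsilon_j=2^{-j},\quad \alpha_j=\max\{\theta2^j,\lambda4^j\},\quad n_j=\max\{1,\alpha_j\},\quad u_j=N\alpha_j\varepsilon_j^2,\quad m_j=\lceil Ke^{-u_j/2}\rceil.$$

Under both tunings, $\theta\ge1/K$ and $2\le\alpha_{j+1}/\alpha_j\le4$. Also, $u_j\ge1$ for $1\le j\le J$. Hence $\alpha_jK\ge1$ and $\alpha_jN\ge1$.

We call stage $j$ *partial* if $\alpha_j<1$, and *full* otherwise. To *evaluate* an arm, all agents pull it $n_j$ times and, after flooding, average the $Nn_j$ rewards.

**Algorithm 1 (SAE).** Start with candidates $A_1=[K]$, incumbent $I_0=1$, and benchmark $L_0=0$. An agent that is idle or flooding in stage $j$ pulls $I_{j-1}$. Break ties by label, and halt at round $T$. For $j=1,\dots,J$:

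1. **Survey.** In a partial stage, the agents in each $\alpha_j$-cell pull, once each, the arms of $A_j$ in the arm cell with the sibling index. Agents that finish early are idle until all have finished. In a full stage, every agent pulls every arm of $A_j$ exactly $\alpha_j$ times. Flood, and let $X_{ij}$ be the average survey reward of arm $i$.

2. **Audit.** List $A_j$ by decreasing $X_{ij}$. Evaluate the arms in this order, in batches of $\lceil D/n_j\rceil$ arms, flooding once per batch. Call the results $V_{ij}$. An arm is *confirmed* if $V_{ij}\ge X_{ij}-4\varepsilon_j$. Stop after the first batch that brings the number of confirmed arms to at least $m_j$ or exhausts the list. Let $B_j$ be the set of audited arms.

3. **Select.** If $Nn_j\varepsilon_j^2\ge4\log K$, let $P_j$ maximize $V_{ij}$ over $B_j$. Otherwise run a *tournament* on $B_j$ until one arm $P_j$ is left. In step $q=0,1,\dots$, all agents pull each remaining arm $2^qn_j$ times, flood, and keep the best quarter by these new averages, rounded up.

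4. **Update.** Evaluate $P_j$ again, with result $Y_j$. If $Y_j-\varepsilon_j>L_{j-1}$, set $(I_j,L_j)=(P_j,Y_j-\varepsilon_j)$. Otherwise keep the previous pair.

5. **Eliminate.** Put $\hat\mu_{ij}=V_{ij}$ for $i\in B_j$ and $\hat\mu_{ij}=X_{ij}$ otherwise. Set
$$A_{j+1}=\{I_j\}\cup\{i\in A_j:\hat\mu_{ij}\ge L_j-4\varepsilon_j\}.$$

After stage $J$, all agents pull $I_J$.

Every decision uses only the seed and flooded data, so the agents remain synchronized. The candidate sets are nested, and every pull in stage $j$ lies in $A_j$.

An agent and an arm have sibling indices at level $\alpha$ exactly when their indices differ at level $\alpha$ and agree at level $2\alpha$. This happens for at most one $\alpha$. Hence **an agent surveys a given arm in at most one partial stage**.

## 4 Minimax Optimality

### 4.1 Main theorem

**Theorem 4.1 (Minimax regret with $S$ seeds).** *For every connected $G$, all $2\le N,K\le T$, and every integer $S\ge1$,*

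$$\mathfrak R_S(G,K,T)=\Theta\Big(D+\sqrt{KT/N}+\min\{K,\sqrt{KT/S}\}\Big),$$

*with absolute constants. SAE with the minimax tuning attains the upper bound.*

The first $\log_2(T/K)$ bits do not change the rate. Each further bit divides the seed term by $\sqrt2$, until one of the other terms takes over. Inverting the formula counts the bits needed for a given regret.

**Corollary 4.2 (Number of random bits).** *There is an absolute constant $C$ with the following property. Suppose $C(D+\sqrt{KT/N})\le R\le K/32$. Then the least $r$ for which a protocol with at most $r$ coin tosses has regret at most $R$ on every instance satisfies*

$$\big|r-\log_2(KT/R^2)\big|=O(1).$$

### 4.2 Upper bound

Both tunings are covered by one bound, proved in Appendix A.

**Proposition 4.3 (Regret of SAE).** *Under either tuning, on every instance,*

$$\mathcal R_\nu^{\mathrm{SAE}}(T)\le C\Big(D+\log^3(eK)+K\theta+\lambda\sum_{i\ne b}\frac1{\Delta_i}\Big).$$

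Under the minimax tuning, $\lambda=0$ and

$$K\theta\le4\sqrt{KT/N}+2\min\{K,\sqrt{KT/S}\}.$$

Moreover, $\log^3(eK)\le C\sqrt K\le C\sqrt{KT/N}$. This gives the upper bound of Theorem 4.1. For Corollary 4.2, one agent tosses $\log_2(KT/R^2)+O(1)$ coins and floods the result, which adds at most $D$ to the regret.

The choice of $\theta$ balances two costs. Surveying an arm until its gap becomes visible costs $O(\theta)$ per agent, for a total of $O(K\theta)$. Lemma 3.1 bounds the survey bias of an arm, in all stages at once, by $\varepsilon_j$ plus an error of mean $O(1/(\theta S)+1/(\theta N))$. This error can be paid in each of the $T$ rounds.

The rest of the design keeps other costs at this level. The audit prevents one overestimated arm from eliminating good ones. The sibling rule prevents an agent from paying repeatedly for the same bias. The arm table spreads both the workload and the gaps evenly over the agents.

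### 4.3 Lower bound

Anonymous (2027, Theorem D.5) proves that, for every connected $G$ and $2\le N,K\le T$, every protocol has worst-case regret at least $(D+\sqrt{KT/N})/64$, even with unlimited randomness. We supply the seed term by adapting the covering argument for samplers of Canetti et al. (1995).

Let $\mathcal H$ be the class of instances with deterministic rewards and all positive gaps at least $1/4$. Let $\nu^0\in\mathcal H$ be the instance in which arm 1 pays $1/4$ everywhere and all other arms pay zero.

A run on $\nu^0$ is determined by its *outcome*. For a seed protocol, this is the seed. For a coin protocol, it is the list of results tossed by each agent, and an outcome with $r$ tosses has probability $2^{-r}$.

**Lemma 4.4 (Small regret needs unlikely outcomes).** *Let $0<\delta\le1/2$ and $0<R\le\delta K/16$. Suppose a seed or coin protocol has regret at most $R$ throughout $\mathcal H$. Then, on $\nu^0$, the outcomes of probability at most $128R^2/(\delta KT)$ have total probability at least $1-5\delta/4$. This holds even with instant communication.*

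*Proof.* On $\nu^0$, arms $2,\dots,K$ receive at most $4NR$ pulls in expectation. Some arm $i\ge2$ therefore receives at most $8NR/K$. Let $Q_\omega$ be the set of agents that ever pull $i$ under outcome $\omega$. Call $\omega$ *sparse* if $|Q_\omega|\le8NR/(\delta K)$. By Markov's inequality, sparse outcomes have total probability at least $1-\delta$.

Put $k=\lfloor\delta K/(16R)\rfloor\ge\delta K/(32R)$. Let $\Omega$ contain the $k$ most likely sparse outcomes, or all of them if there are fewer. Then $Q=\bigcup_{\omega\in\Omega}Q_\omega$ contains at most $N/2$ agents.

Change the reward of arm $i$ to one at every agent outside $Q$. Its global mean becomes at least $1/2$, so the new instance lies in $\mathcal H$ and has best arm $i$. By induction over rounds, each outcome in $\Omega$ produces the same run as before, since no changed reward is ever observed. On these outcomes, an agent outside $Q$ never pulls $i$ and incurs regret at least $T/4$. Hence

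$$\Pr(\Omega)\le4R/T\le\delta/4.$$

The other sparse outcomes thus have total probability at least $1-5\delta/4>0$. In particular, $|\Omega|=k$. Each of these other outcomes has probability at most $\Pr(\Omega)/k\le128R^2/(\delta KT)$. ∎

Take $\delta=1/2$. For an $S$-seed protocol, either $R>K/32$ or $256SR^2/(KT)\ge3/8$. Consequently,

$$\sup_{\nu\in\mathcal H}\mathcal R_\nu^\pi(T)\ge\frac1{32}\min\{K,\sqrt{KT/S}\}.\tag{1}$$

Averaging (1) with the unrestricted lower bound completes Theorem 4.1.

For a coin protocol with $R\le K/32$, some outcome has probability at most $256R^2/(KT)$. It uses at least $\log_2(KT/R^2)-8$ tosses, which completes Corollary 4.2. When $R\ll K$, smaller values of $\delta$ show that almost this many tosses are needed on most runs.

## 5 Instance-Dependent Guarantees

### 5.1 Gap-dependent upper bound

Substituting the gap tuning into Proposition 4.3 gives the following.

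**Theorem 5.1 (Gap-dependent regret with $S$ seeds).** *For every connected $G$, all $2\le N,K\le T$, and every $S\ge1$, SAE with the gap tuning satisfies*

$$\mathcal R_\nu^{\mathrm{SAE}}(T)\le C\Big(D+\log^3(eK)+\frac{\log T}{N}\sum_{i\ne b}\frac1{\Delta_i}+\min\{K,\sqrt{KT/S}\}\Big).$$

The logarithmic bound for AFE has the same statistical term and uses unrestricted randomness. Its additive term has order $D\log^{3/2}(eK)$ when $K\ge N(D+1)\log(eK)$ (Anonymous, 2027, Theorem 5.1). Here no logarithm multiplies $D$, at the price of a separate $\log^3(eK)$.

### 5.2 Tightness for constant gaps

By (1), the seed term in Theorem 5.1 is necessary even when all positive gaps are at least $1/4$. Put

$$R_0=D+\log^3(eK)+K(\log T)/N.$$

The first three terms of the theorem sum to at least $R_0/2$ on every instance, and to at most $4R_0$ on $\mathcal H$. Suppose $R_0=o(K)$. Theorem 5.1 and Lemma 4.4 then show that removing the seed term, up to a constant factor, takes

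$$\log_2(KT/R_0^2)+O(1)$$

bits.

Logarithmic regret can therefore require randomness when minimax regret does not. On a complete graph with $N=K=n$ and $T=n^2$, a deterministic protocol is minimax optimal. Polylogarithmic regret on $\mathcal H$, however, takes $(3+o(1))\log_2n$ bits.

### 5.3 Noisy rewards

Let $p=\sum_v\Pr(Y_v\ne Y_v')$, where $Y_v,Y_v'$ are independent rewards of arm 1 at agent $v$.

**Proposition 5.2 (Noise replaces the seed).** *A deterministic protocol that does not know $p$ has regret*

$$O\Big(D+\sqrt{KT/N}+\min\{K,(\log N)/p\}\Big).$$

*Proof.* We use the extractor of von Neumann (1951). The agents pull arm 1 in pairs of rounds and flood the rewards continuously. Each unequal pair yields the bit recording which reward was larger. Given the pattern of ties, these bits are independent and uniform.

Let $r=\lceil\log_2N\rceil$, and let $\tau$ be the number of pairs of rounds needed to produce $r$ bits. If $\tau\le K$, use the first $r$ bits, ordered by time and label, as the seed of SAE. Otherwise stop collecting after $K$ pairs and run SAE with $S=1$. By Theorem 4.1, the regret is $O(D+\sqrt{KT/N}+\mathbb E\min\{\tau,K\})$.

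For $p>0$, Chebyshev's inequality shows that $\lceil8r/p\rceil$ pairs of rounds produce $r$ bits with probability at least $1/2$. Hence $\mathbb E\tau\le2\lceil8r/p\rceil$. ∎

For example, it suffices that $\log N$ agents have Bernoulli rewards on arm 1 with means in $[1/4,3/4]$.

## 6 Conclusion

We determined the minimax regret of heterogeneous federated bandits for every graph and every number of seeds, over the range $2\le N,K\le T$. Regret below order $K$ requires randomization, and $\lceil\log_2N\rceil$ bits for the whole network always suffice for the unrestricted rate.

Our permutation tables come from the probabilistic method, and we do not give an efficient deterministic construction. The minimax and gap-dependent bounds use different tunings. The optimal seed term for instances whose gaps are all small remains open.

## References

Anonymous. Minimax-optimal regret for heterogeneous federated bandits. Under review at ICLR, 2027.

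J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

S. Bubeck, Y. Li, Y. Peres, and M. Sellke. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. *COLT*, 2020.

R. Canetti, G. Even, and O. Goldreich. Lower bounds for sampling algorithms for estimating the average. *Information Processing Letters*, 53, 1995.

R. Cosson and L. Massoulié. Barely random algorithms and collective metrical task systems. *NeurIPS*, 2024.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

Z. Hu, Z. Wang, and C. Chen. A near-optimal best-of-both-worlds algorithm for federated bandits. *ICLR*, 2026.

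Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

D. Krizanc, D. Peleg, and E. Upfal. A time-randomness tradeoff for oblivious routing. *STOC*, 1988.

I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 39, 1991.

R. Patil, J. Malegaonkar, and H. I. Christensen. Randomness is sometimes necessary for coordination. arXiv:2605.06825, 2026.

H. Qiu, M. Zhang, and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: A black-box approach. *COLT*, 2026.

J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM Journal on Discrete Mathematics*, 13, 2000.

C. Shi and C. Shen. Federated multi-armed bandits. *AAAI*, 2021.

J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Mathematics Series*, 12, 1951.

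H. Zhang, X. Wang, H.-X. Chen, H. Qiu, L. Yang, and Y. Gao. Near-optimal regret bounds for federated multi-armed bandits with fully distributed communication. *UAI*, 2025.

Z. Zhu, J. Zhu, J. Liu, and Y. Liu. Federated bandit: A gossiping approach. *POMACS*, 5, 2021.

D. Zuckerman. Randomness-optimal oblivious sampling. *Random Structures & Algorithms*, 11, 1997.

## A Upper Bounds for SAE

We extend the run through stage $J$ with independent rewards, even if this passes round $T$. Only the first $T$ rounds incur regret. We also draw the survey and audit rewards of every arm in advance. Thus $X_{ij}$ and $V_{ij}$ are defined for all $i$, whether or not SAE observes them. Sums over $j$ run from $1$ to $J$.

### A.1 Proof of Lemma 3.1

Define

$$\Psi(f,\sigma)=\max_{\alpha,\Gamma}\big[\alpha n(\bar f_\Gamma-\bar f)^2-3\log(1/\alpha)-\ell\big]_+,$$

where $\Gamma$ ranges over the $\alpha$-cells of $\sigma$. Let $\sigma$ be uniform. Hoeffding's inequality, which also holds for sampling without replacement (Hoeffding, 1963), gives

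$$\Pr(|\bar f_\Gamma-\bar f|>z)\le2e^{-2|\Gamma|z^2}\le2e^{-\alpha nz^2}.$$

A union bound over cells and levels yields

$$\Pr(\Psi>x)\le\sum_\alpha2\alpha^2e^{-\ell-x}\le e^{-\ell-x}\qquad(x\ge0).$$

Hence $\mathbb Ee^{\Psi/2}\le1+e^{-\ell}$. For independent uniform $\sigma_1,\dots,\sigma_S$,

$$\mathbb E\max_{f\in\{0,1\}^n}\exp\Big(\frac12\sum_s\Psi(f,\sigma_s)\Big)\le2^n(1+e^{-\ell})^S.$$

Some table therefore satisfies $\sum_s\Psi(f,\sigma_s)\le2n+2Se^{-\ell}$ for all $f\in\{0,1\}^n$. The left side is convex in $f$, so the bound extends to $[0,1]^n$. Take $\Phi_s(f)=\Psi(f,\sigma_s)/n$. ∎

### A.2 Selection

**Lemma A.1 (Accuracy and cost of selection).** *There is an absolute constant $c\in(0,1/4]$ such that*

$$\Pr\Big(\max_{i\in B_j}\mu_i-\mu_{P_j}>x\Big)\le2e^{-cNn_jx^2}\qquad(x\ge\varepsilon_j).$$

*Given the history at the start of a tournament, the expected regret of its sampling rounds is at most*

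$$Cn_j\sum_{i\in B_j}\Delta_i+C|B_j|\sqrt{n_j/N}.$$

*Proof.* Without a tournament, the loss is at most $2\max_i|V_{ij}-\mu_i|$. It exceeds $x$ with probability at most $2Ke^{-Nn_jx^2/2}$. This is at most $2e^{-Nn_jx^2/4}$ because $Nn_jx^2\ge4\log K$.

For a tournament, condition on its starting history and put $\rho=(Nn_j)^{-1/2}$. In step $q$, let $e_q^*$ be the absolute estimation error of the best remaining arm. Let $\bar e_q$ be the average absolute error of the remaining arms. We use the subgaussian norm

$$\|Z\|_{\psi_2}=\inf\{a>0:\mathbb Ee^{Z^2/a^2}\le2\}.$$

By Hoeffding's inequality and the triangle inequality, $e_q^*$ and $\bar e_q$ have norm at most $C\rho2^{-q/2}$. This holds given the earlier steps, and hence also after averaging over them.

The kept arms have average absolute error at most $4\bar e_q$. If the best arm is dropped, every kept arm beats it empirically, so the maximum mean falls by at most $e_q^*+4\bar e_q$. The total loss thus has norm at most $C\rho$, which proves the tail bound.

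Keeping the best quarter cannot lower the average empirical mean. The average gap therefore rises by at most $5\bar e_q$ in step $q$. Its expectation always stays within $C\rho$ above its initial value. Step $q$ has at most $2|B_j|n_j2^{-q}$ sampling rounds. Summing over $q$ proves the cost bound. ∎

### A.3 Error variables

If there is no partial stage, set $H_i=0$. Otherwise set $H_i=\Phi_s((\mu_{iv})_v)/(2\theta)$, using the agent table. In the latter case $\theta<1$, so

$$\theta\ge\sqrt{T/(KS)}\ge1/\sqrt S.\tag{2}$$

Every partial stage satisfies $3\log(1/\alpha_j)+\ell\le u_j$. Under the minimax tuning, this follows from $u_j=N\theta^2/\alpha_j\ge4/\alpha_j$. Under the gap tuning, it follows from $1/\alpha_j\le T$ and $u_j\ge C_0\log T$. Writing $\Phi=2\theta H_i$, Lemma 3.1 gives

$$\big|\mathbb E[X_{ij}\mid s]-\mu_i\big|\le\sqrt{\varepsilon_j^2+\Phi/\alpha_j}\le\varepsilon_j+\frac{\Phi}{2\alpha_j\varepsilon_j}\le\varepsilon_j+H_i.$$

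In a full stage the bias is zero.

Define the reward errors

$$\xi_{ij}=\big(|X_{ij}-\mathbb E[X_{ij}\mid s]|-\varepsilon_j\big)_++\big(|V_{ij}-\mu_i|-\varepsilon_j\big)_+,$$

$$\zeta_j=\Big(\max_{i\in B_j}\mu_i-\mu_{P_j}-\varepsilon_j\Big)_++\big(|Y_j-\mu_{P_j}|-\varepsilon_j\big)_+,$$

and the totals

$$Z_i=H_i+\sum_j\xi_{ij},\qquad W=Z_b+\sum_j\Big(\zeta_j+\frac1{m_j}\sum_i\xi_{ij}\Big),\qquad \Xi=\sum_{i,j}n_j\xi_{ij}.$$

On every trajectory,

$$|X_{ij}-\mu_i|\le2\varepsilon_j+\xi_{ij}+H_i\mathbf 1\{\alpha_j<1\},\qquad |V_{ij}-\mu_i|\le\varepsilon_j+\xi_{ij},\tag{3}$$

$$X_{ij}-V_{ij}\le3\varepsilon_j+\xi_{ij}+H_i\mathbf 1\{\alpha_j<1\}.\tag{4}$$

Take $c$ from Lemma A.1 and fix $C_0=4/c$.

**Lemma A.2 (Error budget).** *Each of the following is at most $CK\theta$:*

$$T\varepsilon_J,\qquad T\,\mathbb EZ_i,\qquad T\,\mathbb EW,\qquad \mathbb E\Xi,\qquad K\sum_jn_j\varepsilon_je^{-u_j/2}.$$

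*Proof.* Given the seed, $X_{ij}$ and $V_{ij}$ each average at least $N\alpha_j/2$ independent rewards. Integrating Hoeffding's inequality and Lemma A.1, with $u_j\ge1$, gives

$$\mathbb E\xi_{ij}\le2\varepsilon_je^{-u_j},\qquad \frac1{m_j}\sum_i\mathbb E\xi_{ij}\le2\varepsilon_je^{-u_j/2},\qquad \mathbb E\zeta_j\le C\varepsilon_je^{-cu_j}.$$

Since $n_j\le1+\alpha_j$ and $K\le T$, it suffices to bound

$$T\varepsilon_J,\qquad T\sum_j\varepsilon_je^{-cu_j},\qquad K\sum_j\alpha_j\varepsilon_je^{-cu_j},\qquad T\,\mathbb EH_i.$$

By Lemma 3.1 and (2), the last quantity is at most $K\theta+Te^{-\ell}/(N\theta)$.

Under the minimax tuning, $\varepsilon_j=u_j/(N\theta)$ and $\alpha_j\varepsilon_j=\theta$. The $u_j$ halve at each stage and end with $1\le u_J<2$. Thus $\sum_ju_je^{-cu_j}\le C$. All four bounds follow from $T/(N\theta)\le K\theta$.

Under the gap tuning, $T\varepsilon_J\le1$ and $u_je^{-cu_j}\le Ce^{-cu_j/2}\le CT^{-2}$. Also, $\alpha_j\varepsilon_j=u_j2^j/N$ and $\sum_j2^j\le4T$. The first three quantities are therefore $O(1)$. Finally, $Te^{-\ell}/(N\theta)\le K/(NT)\le1\le K\theta$. ∎

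### A.4 Benchmarks and candidate sets

For every integer $j\ge0$, put $\varepsilon_j=2^{-j}$ and define

$$E_j=\{i:\Delta_i\le64\varepsilon_j\},\qquad O_j=\{i:Z_i+W>\varepsilon_j\}.$$

The sets $E_j$ are deterministic. The random sets $O_j$ contain the arms whose errors are too large for stage $j$. Summing a geometric series for each arm gives

$$\mathbb E\sum_j\varepsilon_j|O_j|\le2\sum_i\mathbb E(Z_i+W)\le CK\theta.\tag{5}$$

**Lemma A.3 (Pathwise guarantees).** *On every trajectory:*

1. *For $0\le j\le J$, we have $\mu_b-10\varepsilon_j-11W\le L_j\le\mu_{I_j}+W$. Hence $\Delta_{I_j}\le10\varepsilon_j+12W$.*
2. *Every $i\in A_{j+1}$ satisfies $\Delta_i\le16\varepsilon_j+12W+\xi_{ij}+H_i$. The term $H_i$ can be omitted if $i\in B_j$ or stage $j$ is full.*
3. *$E_{j+6}\setminus O_j\subseteq A_j\subseteq E_j\cup O_j$.*

*Proof.* Part 1 is trivial for $j=0$. Its upper bound is preserved by each update, because $Y_j-\varepsilon_j\le\mu_{P_j}+\zeta_j$. If arm $i$ is eliminated in stage $k$, this upper bound and (3) give

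$$\mu_i-2\varepsilon_k-Z_i\le\hat\mu_{ik}<\mu_b+W-4\varepsilon_k.$$

Therefore

$$\Delta_i+Z_i+W>2\varepsilon_k.\tag{6}$$

For the lower bound, first suppose $b\in A_j$. If $b\notin B_j$, the audit confirmed at least $m_j$ arms listed before $b$. One of them, say $i$, has $\xi_{ij}\le m_j^{-1}\sum_{i'}\xi_{i'j}$. By (3) and the confirmation rule,

$$\mu_i\ge X_{bj}-5\varepsilon_j-\xi_{ij}\ge\mu_b-7\varepsilon_j-Z_b-\xi_{ij}.$$

If $b\in B_j$, the maximum mean in $B_j$ is $\mu_b$. In both cases,

$$L_j\ge Y_j-\varepsilon_j\ge\max_{i\in B_j}\mu_i-3\varepsilon_j-\zeta_j\ge\mu_b-10\varepsilon_j-W.$$

Now suppose $b$ was eliminated in a stage $k<j$. Then (6) and $Z_b\le W$ give $\varepsilon_k<W$. Applying the previous display to stage $k$ gives $L_j\ge L_k\ge\mu_b-11W$. This proves part 1.

Part 2 holds for $I_j$ by part 1. Every other survivor has $\hat\mu_{ij}\ge\mu_b-14\varepsilon_j-11W$, and (3) finishes the argument.

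For part 3, an arm of $E_{j+6}$ has gap at most $\varepsilon_j$. If it was eliminated earlier, (6) places it in $O_j$. Next let $i\in A_j\setminus E_j$. Then $j\ge2$, and part 2 gives

$$64\varepsilon_j<\Delta_i\le32\varepsilon_j+12W+Z_i.$$

Hence $i\in O_j$. ∎

### A.5 Audit lengths and workload balance

**Lemma A.4 (Audit lengths).** *For deterministic weights $0\le w_j\le64\varepsilon_j$,*

$$\mathbb E\sum_jw_jn_j|B_j|\le\sum_jw_jn_j+C(D+K\theta).$$

*Proof.* Let $U_j$ count the audited arms that are not confirmed. At most $m_j-1$ arms are confirmed before the last batch, so

$$n_j|B_j|\le n_jKe^{-u_j/2}+n_jU_j+n_j+D.$$

In a partial stage, $n_j=1$ and (4) gives $U_j\le|O_j|$. In a full stage, (4) gives $\varepsilon_jU_j\le\sum_i\xi_{ij}$. Multiply the display by $w_j$, sum over $j$, and apply Lemma A.2 and (5). ∎

For $f\in[0,1]^K$ and a partial stage $j$, let

$$\operatorname{disc}_j(f)=\max_\Gamma\Big|\sum_{i\in\Gamma}f_i-\alpha_j\sum_{i=1}^Kf_i\Big|,$$

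where $\Gamma$ ranges over the $\alpha_j$-cells of arms.

**Lemma A.5 (Workload balance).** *For deterministic vectors $f^{(j)}\in[0,1]^K$,*

$$\mathbb E\sum_{j\text{ partial}}\varepsilon_j\operatorname{disc}_j(f^{(j)})\le C\big(K\theta+K\lambda+\log^3(eK)\big).$$

*Proof.* The discrepancy of a cell is at most $1+\alpha_jK|\bar f_\Gamma-\bar f|$. Lemma 3.1, Jensen's inequality, and $1/K\le\alpha_j<1$ give

$$\mathbb E\operatorname{disc}_j(f)\le C\sqrt{\alpha_jK\log(eK)}+CK/\sqrt S.$$

By (2), $K/\sqrt S\le K\theta$. Moreover, $\varepsilon_j\sqrt{\alpha_j}\le\sqrt{\theta\varepsilon_j}+\sqrt\lambda$, and there are at most $\log_2K$ partial stages. The sum is thus at most

$$C\Big(K\theta+\sqrt{K\theta\log(eK)}+\sqrt{K\lambda\log^3(eK)}\Big).$$

The AM–GM inequality completes the proof. ∎

### A.6 Proof of Proposition 4.3

Fix an agent. Let $\delta_j=\max_{i\in E_j}\Delta_i\le64\varepsilon_j$. The main sampling cost is

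$$\Sigma=\sum_j\alpha_j\sum_{i\in E_j}\Delta_i\le\sum_{i\ne b}\Delta_i\sum_{j:\,2^j\le64/\Delta_i}(\theta2^j+\lambda4^j)\le C\Big(K\theta+\lambda\sum_{i\ne b}\frac1{\Delta_i}\Big).\tag{7}$$

Since $n_j\le\alpha_j+1$, we also have $\sum_jn_j\delta_j\le\Sigma+64$.

Split the cost of pulling arm $i$ in stage $j$ as

$$\Delta_i\le24W+\Delta_i\mathbf 1\{i\in E_j\}+x_{ij},\qquad x_{ij}=\mathbf 1\{i\notin E_j\}(\Delta_i-24W)_+.$$

The first term is paid in at most $T$ rounds, so it contributes $O(K\theta)$ in expectation. We call the second term the *regular cost* and the third the *excess*. The regular cost of any round is at most $\delta_j$. Steps 1–3 bound these two terms for all rounds of the stages except tournament sampling.

**Step 1: Excess.** If $i\notin E_j$ and $\Delta_i\le32\varepsilon_j+12W+y$ with $y\ge0$, then $32\varepsilon_j<\Delta_i/2$ implies $x_{ij}\le2y$. Lemma A.3 therefore gives three facts, where we set $\xi_{i0}=0$ and note that $x_{i1}=0$.

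- The incumbent $I_{j-1}$ has zero excess.
- Every $i\in A_j$ has $x_{ij}\le2\xi_{i,j-1}+2H_i$. The term $H_i$ is needed only if stage $j-1$ is partial, in which case $n_j\le2$.
- If $i\in A_{j+1}$, and either $i\in B_j$ or stage $j$ is full, then $x_{ij}\le2\xi_{ij}$.

The agent surveys each arm in at most one partial stage. These pulls have total excess at most $2\sum_iZ_i$.

Full surveys, audits, and updates pull an arm at most $3n_j$ times in stage $j$. We use the third fact when the arm survives the stage. We use the second when it is eliminated, which happens at most once. Since $n_j\le4n_{j-1}$, these pulls have total excess at most $C(\sum_iH_i+\Xi)$. By Lemma A.2, the expected total excess is $O(K\theta)$.

**Step 2: Regular cost of surveys.** Full surveys cost at most $\Sigma$ in total. In a partial stage, let $f^{(j)}_i=\Delta_i\mathbf 1\{i\in E_j\}/(64\varepsilon_j)$. The agent's assigned pulls cost at most

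$$\alpha_j\sum_{i\in E_j}\Delta_i+64\varepsilon_j\operatorname{disc}_j(f^{(j)}).$$

By Lemma A.3(3), each arm cell $\Gamma$ satisfies

$$|\Gamma\cap E_{j+6}|-|O_j|\le|\Gamma\cap A_j|\le|\Gamma\cap E_j|+|O_j|.$$

The agent is therefore idle for at most

$$\alpha_j|E_j\setminus E_{j+6}|+2|O_j|+\operatorname{disc}_j(\mathbf 1_{E_j})+\operatorname{disc}_j(\mathbf 1_{E_{j+6}})$$

rounds, each with regular cost at most $64\varepsilon_j$. Arms outside $E_{j+6}$ have gap larger than $\varepsilon_j$, so

$$\varepsilon_j|E_j\setminus E_{j+6}|\le\sum_{i\in E_j}\Delta_i.$$

By (5) and Lemma A.5, the expected regular cost of all surveys is

$$O\big(\Sigma+K\theta+K\lambda+\log^3(eK)\big).$$

**Step 3: Regular cost of audits, updates, and flooding.** Every audit batch except possibly the last samples for at least $D$ rounds. The audit, including its flooding, thus lasts at most $2n_j|B_j|+D$ rounds. The survey flooding and the update add $n_j+2D$ rounds. Lemma A.4 with $w_j=\delta_j$ bounds the expected regular cost of these rounds by $O(\Sigma+D+K\theta)$.

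A tournament floods at most $\lceil\log_4K\rceil$ times, and it runs only if $\varepsilon_j<2\sqrt{(\log K)/N}$. Since $D<N$, all tournament flooding has regular cost at most

$$\frac{CD\log^{3/2}(eK)}{\sqrt N}\le C\sqrt D\log^{3/2}(eK)\le C\big(D+\log^3(eK)\big).$$

**Step 4: Tournament sampling.** Tournaments occur only under the minimax tuning, because the gap tuning has $Nn_j\varepsilon_j^2\ge u_j\ge4\log K$.

Whether tournament $j$ starts within the horizon is determined by its starting history. If it does, the agent has already incurred regret at least $n_j\sum_{i\in B_j}\Delta_i$ in audit $j$. Summed over such tournaments, the first cost term of Lemma A.1 is therefore at most a constant times the regret already bounded.

For the second term, put $w_j=\varepsilon_j/\sqrt{u_j}$. Then $\sqrt{n_j/N}\le n_jw_j$, and

$$\sum_jn_jw_j\le\sum_j\Big(\varepsilon_j+\frac\theta{\sqrt{u_j}}\Big)\le1+C\theta.$$

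By Lemma A.4, this term contributes $O(D+K\theta)$.

**Step 5: Final phase.** By Lemma A.3(1), the rounds after stage $J$ cost at most $10T\varepsilon_J+12TW$. Their expected cost is $O(K\theta)$ by Lemma A.2.

Adding the five steps, and using (7) and $K\lambda\le2\lambda\sum_{i\ne b}1/\Delta_i$, proves the proposition. ∎

## B Further Related Work

The closest work is Anonymous (2027), from which we take the model and the unrestricted lower bound. Selecting a reference arm and testing against it on new data follows Karnin et al. (2013) and AFE. Our tournament is a version of median elimination (Even-Dar et al., 2006). The average-gap argument in Lemma A.1 follows Lemma C.2 of Anonymous (2027). The gap-free guarantee of Zhang et al. (2025) contains an additive term $K(D+1)$. Theorem 4.1 shows that $K+D$ suffices without randomness, and that the term $K$ cannot then be removed.

The randomness needed to estimate one average is a classical subject (Canetti et al., 1995; Zuckerman, 1997; Radhakrishnan & Ta-Shma, 2000). The idea of changing a function outside the queries of a few seeds comes from this literature. So does the use of a random table, which also underlies the theorem of Newman (1991). Lemma 3.1 is a version that controls all sample sizes with one error variable. The bandit problem further requires adaptive sample sizes for $K$ arms, a reliable benchmark, and small regret at every agent while messages travel.

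Trade-offs with a bounded number of random bits are known for oblivious routing (Krizanc et al., 1988) and metrical task systems (Cosson & Massoulié, 2024). The latter work also relates seeds to a team of agents, in a different model. Bubeck et al. (2020, Section 3.9) shorten the shared random string of an adversarial multi-player bandit algorithm. Patil et al. (2026) study randomness as a way to break symmetry between identical agents. In our setting the rewards are stationary and the agents have labels, so the need for randomness comes from sampling a heterogeneous population.
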